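# A Short Proof of Gradient Boundedness for the Regularized Barrier Smoothing of Parametric Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Borges, Sagastizábal and Solodov smooth the value function of a parametric convex program by evaluating the objective at the solution of a log-barrier subproblem with a Tikhonov term. Their main theorem says that the gradients of this smoothing are locally bounded, uniformly in small values of the barrier parameter. It assumes $C^2$ data, Slater points, equality constraints of full row rank, a fixed positive Tikhonov weight, and locally bounded least-norm solutions. We give a short, self-contained proof under the same assumptions. Interchanging two partial derivatives expresses the gradient through a point of the central path and the velocity of the path at that point. One convexity inequality bounds the point, and one application of the Cauchy–Schwarz inequality bounds the velocity. Local Lipschitz continuity of the value function then follows from the mean value theorem.

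**keywords** Smoothing, Logarithmic Barrier, Tikhonov Regularization, Central Path, Optimal Value Function.

**AMS** 90C31 90C25 90C51 90C15.

## 1 Introduction and motivation

This note is about the optimal value $v(x)$ of the problem

$$
\min_y\ f(x,y)\quad\text{s.t.}\quad A(x)y=b(x),\qquad g_i(x,y)\le 0,\quad i=1,\dots,m, \tag{1}
$$

which is convex in $y\in\mathbb R^n$ and depends smoothly on a parameter $x\in\mathbb R^p$. In two-stage stochastic programming, for instance, $x$ is the first-stage decision and $v$ is the recourse function of one scenario. In general $v$ is neither differentiable nor convex.

Borges, Sagastizábal and Solodov [BSS21] replace $v$ by the smooth function $v^\varepsilon(x)=f(x,y^\varepsilon(x))$, where $y^\varepsilon(x)$ solves a regularized barrier subproblem with parameter $\varepsilon>0$. Under the assumptions listed in Section 2, their main result [BSS21, Theorem 2] shows that $\nabla v^\varepsilon$ stays locally bounded as $\varepsilon\searrow0$.

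Their proof, the only one we know of, applies the chain rule to $v^\varepsilon$. This brings in the derivatives $\partial y^\varepsilon/\partial x_j$, which can be of order $1/\varepsilon$. Controlling them takes the six auxiliary statements of [BSS21, Section 4], one of which rests on a sensitivity theorem from [FI90].

We avoid estimating those derivatives. If $w(x,\varepsilon)$ is the optimal value of the subproblem, penalty included, then

$$
v^\varepsilon=w-\varepsilon\,\partial_\varepsilon w,\qquad\text{and so}\qquad \nabla v^\varepsilon=\nabla_xw-\varepsilon\,\partial_\varepsilon\nabla_xw .
$$

Now $\nabla_x w$ is the $x$-gradient of the ordinary Lagrangian of (1), evaluated at the primal-dual solution $z$ of the subproblem. The Lagrangian has no singularity at the boundary of the feasible set. It is therefore enough to bound $z$ and $\varepsilon\,\partial_\varepsilon z$. The latter is computed with $x$ frozen, so the way the data depend on $x$ plays no part in the computation.

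The individual tools are known. The implicit function argument and the envelope formula for $w$ are classical [FM68; Fia83], and the first identity above has the form of the Gibbs–Helmholtz relation of thermodynamics. Our bound on $z$ combines the usual Slater bound for multipliers with the duality-gap inequality for barriers, in the regularized form of [BSS21, Proposition 2]. Our bound on $\varepsilon\,\partial_\varepsilon z$ adapts the standard estimate for the speed of a central path in the local norm of the barrier; see [NN94] and the proof of [NS09, Theorem 4.1].

The mixed derivative $\partial_\varepsilon\nabla_x w$ has also been estimated before, in barrier decomposition methods; see [Zha01] and [NS09, Lemma 3.4]. There the parameter enters linearly, the barrier is self-concordant, and the bound is relative to the Hessian in the parameter. The smoothings $w$ and $v^\varepsilon$, without the Tikhonov term, are compared in [LLWW25, Section 2]. Our contribution is the reduction of the theorem in [BSS21] to these elementary facts, each of which is proved below.

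Section 2 gives the assumptions and defines the smoothing. Section 3 derives the formula for $\nabla v^\varepsilon$, and Section 4 bounds the quantities in it. The theorem and the Lipschitz property of $v$ follow in Section 5.

## 2 The setting and the smoothing scheme

### 2.1 Standing assumptions

As in [BSS21], the mappings $f,g_i,A,b$ are of class $C^2$, and for every $x$:

1. $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex;
2. $A(x)$ has full row rank;
3. there is a Slater point, that is, a solution of $A(x)y=b(x)$ with $g_i(x,y)<0$ for all $i$;
4. the solution set $S(x)$ of (1) is nonempty (it may be unbounded).

The local results also require, at the point $\bar x$ under consideration, condition (14) of [BSS21]:

$$
\limsup_{x\to\bar x}\ \min_{y\in S(x)}\|y\|^2<+\infty. \tag{2}
$$

### 2.2 The regularized subproblem

Fix $\mu>0$ and let

$$
\phi(x,y):=-\sum_{i=1}^m\ln(-g_i(x,y))+\frac\mu2\|y\|^2,
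$$

with $\phi(x,y)=+\infty$ if some $g_i(x,y)\ge0$. For $\varepsilon>0$, consider

$$
w(x,\varepsilon):=\min_y\ \{f(x,y)+\varepsilon\phi(x,y)\ :\ A(x)y=b(x)\}. \tag{3}
$$

Its solution $y^\varepsilon(x)$ defines the smoothing $v^\varepsilon(x):=f(x,y^\varepsilon(x))$.

For $z=(y,\lambda,\eta)$, the Lagrangian of (1) is

$$
\mathcal L(x,z):=f(x,y)+\lambda^\top\big(b(x)-A(x)y\big)+\sum_{i=1}^m\eta_i\,g_i(x,y).
$$

It is of class $C^2$ on the whole space and does not involve $\varepsilon$.

## 3 The central path and the gradient of the smoothing

We begin with the usual differentiability statement. It is [BSS21, Theorem 1(i)] with $\varepsilon$ treated as one more parameter.

**Lemma 1 (Regularized Central Path)**
*For every $x$ and $\varepsilon>0$, problem (3) has a unique solution $y=y^\varepsilon(x)$. There are unique $\lambda$ and $\eta>0$ such that $z=(y,\lambda,\eta)$ satisfies*

$$
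A^\top\lambda=\nabla_yf+\sum_{i=1}^m\eta_i\nabla_yg_i+\varepsilon\mu y,\qquad Ay=b,\qquad \eta_ig_i=-\varepsilon\quad(i=1,\dots,m), \tag{4}
$$

*where the data are evaluated at $(x,y)$. Moreover, $z$ is a $C^1$ function of $(x,\varepsilon)$.*

*Proof* The objective $F:=f+\varepsilon\phi$ is lower semicontinuous and strongly convex in $y$, and it is finite at a Slater point. So (3) has a unique solution. Within the open set where all $g_i<0$, this solution is characterized by

$$
\nabla_yF-A^\top\lambda=0,\qquad Ay=b, \tag{5}
$$

and $\lambda$ is unique because $A$ has full row rank. With $\eta_i:=-\varepsilon/g_i$, system (5) becomes (4).

The equations (5) are $C^1$ in $(x,\varepsilon,y,\lambda)$, and their Jacobian in $(y,\lambda)$ is nonsingular. Indeed, let $\nabla^2_{yy}F\,d=A^\top\delta$ and $Ad=0$. Then $d^\top\nabla^2_{yy}F\,d=0$, so $d=0$ by positive definiteness, and $\delta=0$ by the rank assumption. By the implicit function theorem $(y,\lambda)$ is $C^1$ in $(x,\varepsilon)$, and hence so is $\eta$. □

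From now on $z=(y,\lambda,\eta)$ denotes this function of $(x,\varepsilon)$. A dot denotes the operator $\varepsilon\,\partial/\partial\varepsilon$, with $x$ fixed:

$$
\dot z=(\dot y,\dot\lambda,\dot\eta):=\varepsilon\,\frac{\partial z}{\partial\varepsilon}.
$$

**Proposition 1 (Gradient Formula)**
*For every $x$ and $\varepsilon>0$,*

$$
\nabla v^\varepsilon(x)=\nabla_x\mathcal L(x,z)-\nabla^2_{xz}\mathcal L(x,z)\,\dot z, \tag{6}
$$

*where $\nabla^2_{xz}\mathcal L$ is the Jacobian of $\nabla_x\mathcal L$ with respect to $z$.*

*Proof* We have

$$
w(x,\varepsilon)=f(x,y)+\varepsilon\phi(x,y)+\lambda^\top\big(b(x)-A(x)y\big).
$$

By (5), the partial derivatives of the right-hand side in $y$ and in $\lambda$ vanish. Since $\varepsilon\nabla_x\phi=\sum_i\eta_i\nabla_xg_i$, the chain rule gives

$$
\partial_\varepsilon w=\phi(x,y),\qquad \nabla_xw=\nabla_x\mathcal L(x,z). \tag{7}
$$

Both right-hand sides are $C^1$ in $(x,\varepsilon)$ by Lemma 1. Hence $w$ is $C^2$, and its mixed partial derivatives commute. The first equality in (7) shows that $v^\varepsilon=w-\varepsilon\,\partial_\varepsilon w$, so

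$$
\nabla v^\varepsilon=\nabla_xw-\varepsilon\,\partial_\varepsilon\nabla_xw.
$$

Substituting the second equality in (7) yields (6). □

## 4 Bounds on the path and on its velocity

Assume (2), and let $\mathring y$ be a Slater point for $\bar x$. The right inverse $A^+:=A^\top(AA^\top)^{-1}$ is continuous in $x$. Hence so is

$$
\hat y(x):=\mathring y+A^+(x)\big(b(x)-A(x)\mathring y\big),
$$

which satisfies $A(x)\hat y(x)=b(x)$ and $\hat y(\bar x)=\mathring y$. We can therefore fix a closed ball $B$ of positive radius centered at $\bar x$, and constants $\sigma,K>0$, such that for all $x\in B$

$$
g_i(x,\hat y(x))\le-\sigma\quad(i=1,\dots,m),\qquad \min_{u\in S(x)}\|u\|\le K. \tag{8}
$$

Below, *bounded* means bounded uniformly over $x\in B$ and $\varepsilon\in(0,1]$. In particular, $A^+$ and $\hat y$ are bounded.

**Proposition 2 (Boundedness of the Path)**
*Under (2), $z$ is bounded. In addition,*

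$$
0\le v^\varepsilon(x)-v(x)\le\varepsilon\,(m+\mu K^2/2)\qquad\text{for all }x\in B,\ \varepsilon>0. \tag{9}
$$

*Proof* By the first equation in (4), $y$ minimizes the convex function $u\mapsto\mathcal L(x,u,\lambda,\eta)+\frac{\varepsilon\mu}2\|u\|^2$. Compare its values at $y$ and at any point $u$ feasible for (1). Since $\eta_ig_i(x,y)=-\varepsilon$, we get

$$
\frac{\varepsilon\mu}2\|y\|^2+\sum_{i=1}^m\eta_i\,|g_i(x,u)|\ \le\ f(x,u)-f(x,y)+m\varepsilon+\frac{\varepsilon\mu}2\|u\|^2. \tag{10}
$$

First take $u\in S(x)$ with $\|u\|\le K$. As $y$ is feasible, $f(x,u)-f(x,y)=v(x)-v^\varepsilon(x)\le0$. Thus (10) gives both (9) and $\|y\|^2\le K^2+2m/\mu$.

Next take $u=\hat y(x)$. The right-hand side of (10) is bounded, and by (8) the left-hand side is at least $\sigma\sum_i\eta_i$. So $\eta$ is bounded.

Finally, $A^\top\lambda$ is bounded by (4), and hence so is $\lambda=(A^+)^\top A^\top\lambda$. □

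**Proposition 3 (Boundedness of the Velocity)**
*Let $r_i:=\dot\eta_i/\eta_i$. For every $x$ and $\varepsilon>0$,*

$$
\|r\|^2+\mu\|\dot y\|^2\le m+\mu\|y\|^2. \tag{11}
$$

*Under (2), $\dot z$ is bounded.*

*Proof* Apply $\varepsilon\,\partial/\partial\varepsilon$ to (4), noting that $\dot\eta_ig_i=-\varepsilon r_i$:

$$
A^\top\dot\lambda=\nabla^2_{yy}\mathcal L\;\dot y+\sum_{i=1}^m r_i\eta_i\nabla_yg_i+\varepsilon\mu(y+\dot y),\qquad A\dot y=0,\qquad \eta_i\nabla_yg_i^\top\dot y=\varepsilon(r_i-1). \tag{12}
$$

Multiply the first equation by $\dot y^\top/\varepsilon$ and use the other two. The matrix $\nabla^2_{yy}\mathcal L$ is positive semidefinite, by convexity and because $\eta>0$. Therefore

$$
0\ \ge\ \sum_{i=1}^m r_i(r_i-1)+\mu\,(y+\dot y)^\top\dot y .
$$

Rearranging and applying the Cauchy–Schwarz inequality,

$$
\|r\|^2+\mu\|\dot y\|^2\ \le\ \sum_{i=1}^m r_i-\mu\,y^\top\dot y\ \le\ \big(m+\mu\|y\|^2\big)^{1/2}\big(\|r\|^2+\mu\|\dot y\|^2\big)^{1/2},
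$$

which proves (11).

Under (2), $z$ is bounded by Proposition 2. Since $\mu>0$, (11) bounds $\dot y$ and $r$, and hence also $\dot\eta_i=r_i\eta_i$. The first equation in (12) then bounds $A^\top\dot\lambda$, and so $\dot\lambda=(A^+)^\top A^\top\dot\lambda$ is bounded. □

## 5 Bounded gradients and the Lipschitz property of the value function

We can now prove [BSS21, Theorem 2].

**Theorem 1 (Uniform Local Bound for the Gradients of the Smoothing)**
*Let the assumptions of Section 2.1 hold, fix $\mu>0$, and suppose that (2) holds at $\bar x$. Then there are $\rho>0$ and $L>0$ such that*

$$
\|\nabla v^\varepsilon(x)\|\le L\qquad\text{whenever }\ \|x-\bar x\|\le\rho\ \text{ and }\ 0<\varepsilon\le1 .
$$

*Proof* Let $\rho$ be the radius of $B$. By Propositions 2 and 3, $(x,z,\dot z)$ stays in a compact set. The right-hand side of (6) is a continuous function of $(x,z,\dot z)$ on the whole space, so it is bounded on that set. □

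In [BSS21] the range of $\varepsilon$ is $(0,\rho)$, which is covered on replacing $\rho$ by $\min\{\rho,1\}$. Their Theorem 3 follows as well, with no use of subdifferentials.

**Corollary 1 (Lipschitz Property of the Value Function)**
*Under the assumptions of Section 2.1 and condition (2), $v$ is Lipschitz continuous near $\bar x$.*

*Proof* Take any $\mu>0$. By Theorem 1 and the mean value theorem, $|v^\varepsilon(x)-v^\varepsilon(x')|\le L\|x-x'\|$ for all $x,x'\in B$ and $\varepsilon\in(0,1]$. Let $\varepsilon\searrow0$ and use (9). □

**Remark 1** By (7), Proposition 2 alone bounds $\nabla_xw$. This is the gradient bound in [BSS21, Lemma 3(ii)], obtained there from the estimates behind the main theorem. Those estimates also give $\|\nabla y^\varepsilon(x)\|=O(1/\varepsilon)$. That side result is not part of the theorem, and we neither use it nor reprove it.

**Remark 2** The stochastic programs in [BSS21, Section 6] have nonnegative second-stage variables and are smoothed with $\mu=0$. Our argument applies to such problems too. Keep the assumptions of Section 2.1, let $\mu=0$, and let $g_i=-y_i$ for $i=1,\dots,n$. In place of (2), suppose that (3) has solutions and that they are uniformly bounded for $x$ near $\bar x$ and small $\varepsilon$.

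Then $\nabla^2_{yy}F\succeq\varepsilon\,\mathrm{diag}(y_i^{-2})\succ0$, so Lemma 1 and Proposition 1 hold for these $(x,\varepsilon)$. Inequality (10) with $u=\hat y(x)$ bounds $\eta$, and (4) bounds $\lambda$. Inequality (11) reads $\|r\|^2\le m$. For $i\le n$, the last equation in (12) reads $\dot y_i=(1-r_i)y_i$, so $\dot y$ is bounded. The bounds on $\dot\eta$ and $\dot\lambda$ follow as before, and (6) shows that $\nabla v^\varepsilon(x)$ is bounded for $x$ near $\bar x$ and small $\varepsilon$.
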